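# Correlations fix the effective connectivity of delayed minimum-phase linear networks up to an explicit family of rescalings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Albada, Helias and Diesmann argued that, for first-order low-pass neurons with fixed delays and time constants, population-averaged cross-covariances determine the effective connectivity outside a list of possibly degenerate cases. We determine the degenerate cases exactly, within linear response theory, and allow delays, transfer functions and autospectra all to be unknown. The main theorem assumes finitely many positive delays and causal, target-dependent transfer functions that are minimum phase in the original network. It also assumes a common high-frequency power law for the autospectra and an analyticity condition that excludes hidden delays. Two such networks have equal cross-covariances if and only if they differ by a rescaling of the outputs of each population and the inverse rescaling of its autospectrum, with factors that solve an explicit linear system. Autospectra of populations without outputs are free. No genericity is assumed. A separate exact criterion covers vanishing delays in the first-order models, with time constants fixed in the binary case. For binary neurons and white-noise integrate-and-fire neurons without refractory period, with positive delays, we deduce the exact limit to in-degree scaling when the working point may change.

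## 1 Introduction

Simulated neuronal networks usually have fewer neurons and synapses than the circuits they represent. Whether such a reduction can leave the pairwise correlations intact is an inverse problem: which networks share the same correlations? The data are the covariances between distinct neurons. The autocovariances contribute to the population signals in inverse proportion to the population sizes, so their contribution changes under scaling and has to be treated as unknown.

Van Albada, Helias and Diesmann [1] studied this problem for binary and leaky integrate-and-fire (LIF) neurons. They used first-order low-pass transfer functions and held delays and time constants fixed. They found the effective connectivity to be unique if all connections are present and delays and time constants avoid certain coincidences. For a common transfer function they required instead that its eigenvalues be simple and nonzero. They gave one degenerate example and derived a lower bound on the in-degrees, for LIF neurons at a fixed working point. This leaves open which of the excluded networks are really degenerate, and what happens when scaling alters the response properties of the neurons.

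Much more is known when the autocovariances are part of the data, because spectral factorization then applies. Bacry and Muzy [2] proved that rates and covariances determine the kernels of a Hawkes process. Related theorems hold for linear dynamic networks [3, 4], and Wakhloo and Mizera [5] obtained uniqueness for neuronal networks with unknown diagonal noise spectra. These results need the diagonal term that is missing here. Closest to our problem is the work of Bonnet et al. [6], who add an unknown multiple of the identity to the spectrum of a Hawkes process. For exponential kernels without delay, they found identifiable and non-identifiable cases in dimensions one and two.

We describe all networks that share given cross-covariances, for any number of populations. "A simple example" shows why delays help. "The general case" gives the classification for positive delays and target-dependent transfer functions. "Robustness to connection-specific filters" and "Vanishing delays" treat two other model classes. "Limit to in-degree scaling" draws the consequences for downscaling, and "Symmetric spiking networks" revisits the degenerate example of [1].

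Several ingredients are known. The split of a covariance into delayed echoes and a common-input term appears in [7], and high-frequency correlations are used for reconstruction in [5]. Treating a delay as an independent variable is standard in algebraic systems theory [8], and separating causal from anticausal terms is the Wiener–Hopf method.

## 2 Results

### 2.1 Networks with equal correlations: a simple example

We work throughout in linear response theory with independent external inputs [1, 9]. The population-averaged cross-spectra are

$$C=(I-M)^{-1}A\,(I-M^*)^{-1}-A. \tag{1}$$

Here $M(\omega)$ is the matrix of couplings between populations, $^*$ is the conjugate transpose, and $W=M(0)$ is the effective connectivity. The diagonal matrix $A(\omega)$ contains the single-neuron autospectra divided by the population sizes $N_\alpha$. The diagonal of $C$ describes distinct neurons in the same population and is part of the data. All networks are assumed stable, meaning that $\det(I-M(\omega))\neq0$ for $\operatorname{Im}\omega\le0$.

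The *first-order models* of [1] have

$$M_{\alpha\beta}=\frac{W_{\alpha\beta}e^{-i\omega d_{\alpha\beta}}}{1+i\omega\tau_\alpha},\qquad 
A_\alpha=\frac{r_\alpha}{N_\alpha}\ \text{(LIF)},\qquad 
A_\alpha=\frac{2\tau_\alpha\phi_\alpha}{N_\alpha(1+\omega^2\tau_\alpha^2)}\ \text{(binary)}, \tag{2}$$

where $r_\alpha$ is the firing rate and $\phi_\alpha$ the variance of a binary neuron.

Consider one LIF population with $W\ne0$. For $d=0$,

$$C=\frac{AW(2-W)}{(1-W)^2+\omega^2\tau^2}.$$

This has only a height and a width, so it cannot determine the three parameters $W,\tau,A$ (compare [6]). For $d>0$, expand

$$C=A\,(M+\bar M+M^2+\bar M^2+|M|^2)+O(\omega^{-3}).$$

In the time domain the remainder is continuously differentiable. The covariance therefore jumps by $AW/\tau$ at lag $d$. Its slope jumps by $-AW/\tau^2$ at lag $d$ and by $-AW^2/\tau^2$ at lag $0$. These features determine $d$, $W$, $\tau$ and $A$.

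### 2.2 Networks with equal correlations: the general case

With several populations, features of different paths can coincide and cancel. An unknown transfer function could also hide a delay. We exclude the latter by an analyticity condition.

Call a continuous function $f:\mathbb R\to\mathbb C$ *regular* if $f(-\omega)=\overline{f(\omega)}$, if $f$ is real-analytic on $(0,\infty)$, and if for large $\omega$ it is a quotient of two bounded holomorphic functions on a half-plane $\operatorname{Re}\omega>\Omega$. Regular functions form a real algebra that is closed under conjugation and has no zero divisors. It contains all real rational functions of $i\omega$ without poles at real $\omega$, and fractional powers $(1+i\omega\tau)^{-\nu}$. By Lemma 1 below, it does not contain $e^{-i\omega d}$ for $d\neq0$.

Call $f$ *causal* if it extends to a bounded continuous function on $\operatorname{Im}\omega\le0$ that is holomorphic in the interior. Call it *minimum phase* if, in addition, $|f(\omega)|\ge c(1+|\omega|)^{-m}$ on this half-plane for some $c,m>0$.

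A network is *admissible* if the following hold.

- **(A1)** $M=Hw$, where $H$ is diagonal and $w(\omega)=\sum_d w_de^{-i\omega d}$ is a finite sum with real matrices $w_d$ and delays $d>0$.
- **(A2)** Each $H_\alpha$ is regular, causal, not identically zero, and tends to $0$ as $\omega\to\infty$.
- **(A3)** Each $A_\alpha$ is regular and positive, and $\omega^kA_\alpha\to a_\alpha\in(0,\infty)$. The exponent $k$ is common to all populations and to the networks being compared.

With positive delays, the models (2) are admissible and minimum phase, with $k=0$ for LIF and $k=2$ for binary neurons. The same is true of white-noise LIF neurons without refractory period, described by their exact response to the mean input and their exact non-Poissonian autospectrum (Lemma 2).

**Theorem 1.** *Let $(M,A)$ and $(M',A')$ be admissible, and let the transfer functions $H_\alpha$ of the first network be minimum phase. Then $C'=C$ if and only if there is a constant positive diagonal matrix $\theta$ such that, for all $\omega$,*

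$$M'=M\theta,\qquad M'A'=MA, \tag{3}$$

$$M(I-\theta)M=0,\qquad M(I-\theta)AM^*=0. \tag{4}$$

*Every constant positive diagonal solution of (4) is realized by the stable admissible network $(M\theta,\theta^{-1}A)$.*

Thus $C$ always determines which connections exist, their signs and their delays. It also determines the shape of the transfer function of each population with inputs, and the shape of the autospectrum of each population with outputs. A population without outputs is a *sink*, and its autospectrum does not enter $C$.

Let $\Theta$ be the set of positive solutions of (4). The equations are linear in $I-\theta$ and involve only the original network, so $\Theta$ is convex. The first says that the changes cancel along paths of length two, and the second that they cancel in the common input. The diagonal of the second is the sum rule

$$\sum_\beta|M_{\alpha\beta}|^2A_\beta\,(1-\theta_\beta)=0, \tag{5}$$

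which bounds $\theta_\beta$ for every non-sink. Call the network *rigid* if $\theta_\beta=1$ for all $\theta\in\Theta$ and all non-sinks $\beta$. Then $C$ determines $M$ exactly when the network is rigid.

**Corollary.** *In the setting of Theorem 1, let $w_{\alpha\beta}=W_{\alpha\beta}e^{-i\omega d_{\alpha\beta}}$ and $H(0)=I$. Each of the following implies rigidity.*

1. *No two disjoint nonempty sets of nonzero columns of $W$ span the same space. This holds, for instance, if $\det W\ne0$.*
2. *The $H_\alpha$ are linearly independent and $W$ has no zero row.*
3. *The model is (2), no entry of $W$ vanishes, and there are no $\alpha$ and $\beta,\gamma\ne\alpha$ with $\tau_\alpha=\tau_\gamma$ and $d_{\alpha\alpha}-d_{\alpha\beta}=d_{\gamma\alpha}-d_{\gamma\beta}$.*

*Proof.* Put $\epsilon=I-\theta$, so that (4) reads $w\epsilon Hw=0$ and $w\epsilon Aw^*=0$.

For 1, evaluate the second equation at $\omega=0$ and move the terms with $\epsilon_\beta<0$ to the other side. The two positive semidefinite sides have the same range, so the columns with $\epsilon_\beta>0$ and those with $\epsilon_\beta<0$ span the same space.

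For 2, Lemma 1 and linear independence split the first equation into $\epsilon_\gamma w_{\alpha\gamma}w_{\gamma\beta}=0$ for all $\alpha,\beta,\gamma$.

For 3, suppose $\epsilon_\alpha\ne0$. Cancelling its term in the first equation requires some $\gamma\neq\alpha$ with $\tau_\gamma=\tau_\alpha$. Cancelling its term in entry $(\alpha,\gamma)$ of the second requires some $\beta\ne\alpha$ with the stated coincidence of delays. ∎

Case 3 is the condition of [1], now without assuming that the second network has the same delays and time constants.

### 2.3 Robustness to connection-specific filters

If each network has a single delay, every connection may have its own unknown filter. Neither minimum phase nor the power law in (A3) is needed.

**Theorem 2.** *Let $M=e^{-i\omega d}L\not\equiv0$ and $M'=e^{-i\omega d'}L'$ with $d,d'>0$. Let the entries of $L,L'$ be regular, causal and vanishing at infinity, and let the $A_\alpha,A'_\alpha$ be regular and positive. Then $C'=C$ if and only if $d'=d$ and (3) and (4) hold with $\theta(\omega)=A(\omega)A'(\omega)^{-1}$. In particular, if $\det W\ne0$, then $C$ determines $d$, $L$ and $A$.*

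### 2.4 Vanishing delays

For the models (2) we can allow any mixture of zero and positive delays. Put $s=i\omega$, $\Lambda=\operatorname{diag}(1/\tau_\alpha)$ and $H=(s+\Lambda)^{-1}$. Then $M=Hw$ as in (A1), but with $d\ge0$ and $w(0)=\Lambda W$. Let $\Pi_\lambda$ project onto the populations with $1/\tau_\alpha=\lambda$.

**Theorem 3.** *(a) Two first-order LIF networks, possibly with different time constants, satisfy $C'=C$ if and only if $\Gamma=w'A'-wA$ is constant and symmetric and*

$$w(A'-A)w'^*=\Lambda\Gamma+\Gamma\Lambda',\qquad DM=DM'=0, \tag{6}$$

*where $D=(\Lambda-w)-(\Lambda'-w')$.*

*(b) For two binary networks with $\Lambda'=\Lambda$, write $A=HaH^*$ and $\delta=a'-a$. Then $C'=C$ if and only if each $\Gamma_\lambda=w\Pi_\lambda\delta\,w'^*/(2\lambda)$ is constant and $T=\sum_\lambda\Gamma_\lambda/(s+\lambda)$ satisfies*

$$(w'-w)H=(T-wH\delta)\,a'^{-1}(I-w'H)=(T^{\mathsf T}-w'H\delta)\,a^{-1}(I-wH). \tag{7}$$

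If $\Lambda'=\Lambda$ in (a), Lemma 1 splits $DM=0$ into $(w'-w)\Pi_\lambda w=0$ for every $\lambda$. Hence $w'=w$ whenever the rows of $W$ that share a time constant are linearly independent. This also applies to binary networks with one common, unchanged time constant, whose $C$ differs from the LIF expression by a scalar factor. In particular, $\det W\ne0$ suffices in these cases. The diagonalizability and simple eigenvalues required in [1] are unnecessary.

### 2.5 Limit to in-degree scaling

Consider either binary neurons with Heaviside gain, or the white-noise LIF neurons of Lemma 2 with a fixed membrane time constant $\tau_{\rm m}$. Each connection has a weight $J_{\alpha\beta}$, an in-degree $K_{\alpha\beta}$ and one positive delay. As in [1], the coupling is linearized in $J$ and the input variance is

$$\sigma_\alpha^2=\sum_\beta J_{\alpha\beta}^2K_{\alpha\beta}\phi_\beta+\sigma^2_{\alpha,\rm ext},$$

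with $\phi_\beta=\tau_{\rm m}r_\beta$ for LIF neurons. Define the variance fractions $f_{\alpha\beta}=J_{\alpha\beta}^2K_{\alpha\beta}\phi_\beta/\sigma_\alpha^2$ and the connection probabilities $p_{\alpha\beta}=K_{\alpha\beta}/N_\beta$. Numbers of neurons and synapses are treated as continuous.

**Theorem 4.** *In this setting, let $K'_{\alpha\beta}=\kappa_{\alpha\beta}K_{\alpha\beta}$ with $\kappa_{\alpha\beta}>0$. Allow weights, population sizes, positive delays, thresholds, resets and external drives to change. The mean activities can be preserved, with $C'=cC$ for some $c>0$, if and only if some $\theta\in\Theta$ satisfies*

$$\sum_\beta f_{\alpha\beta}\,\theta_\beta^2/\kappa_{\alpha\beta}\le1\quad\text{for all }\alpha. \tag{8}$$

*For a uniform factor $\kappa$, it is necessary that, for each population $\alpha$ with inputs,*

$$\kappa\ge\frac{\big(\sum_\beta f_{\alpha\beta}p_{\alpha\beta}\big)^2}{\sum_\beta f_{\alpha\beta}p_{\alpha\beta}^2}. \tag{9}$$

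*If the network is rigid, or if the nonzero $p_{\alpha\beta}$ depend only on $\alpha$, the smallest feasible $\kappa$ is $\max_\alpha\sum_\beta f_{\alpha\beta}$.*

*Proof.* Theorem 1, applied to $(M',A'/c)$, gives $M'=M\theta$ with $\theta\in\Theta$. This implies

$$J'_{\alpha\beta}K'_{\alpha\beta}/\sigma'_\alpha=\theta_\beta\,J_{\alpha\beta}K_{\alpha\beta}/\sigma_\alpha .$$

For binary neurons, evaluate at $\omega=0$: we have $W_{\alpha\beta}=S_\alpha J_{\alpha\beta}K_{\alpha\beta}$, and the product of the susceptibility $S_\alpha$ with $\sigma_\alpha$ depends only on the mean activity [1]. For LIF neurons, let $\omega\to\infty$ and use Lemma 2. Hence $f'_{\alpha\beta}=f_{\alpha\beta}\theta_\beta^2/\kappa_{\alpha\beta}$, and (8) says that the new external variance is nonnegative.

Conversely, given (8), take $J'_{\alpha\beta}=J_{\alpha\beta}\theta_\beta/\kappa_{\alpha\beta}$ and $N'_\beta=\theta_\beta N_\beta/c$, with $c$ small enough that $K'_{\alpha\beta}\le N'_\beta$. By (8), the external drive can restore the original working point, and Theorem 1 gives $C'=cC$.

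The sum rule (5) yields $\sum_\beta J_{\alpha\beta}^2K_{\alpha\beta}^2A_\beta(1-\theta_\beta)=0$. Integrate over $\omega$ for binary neurons, or let $\omega\to\infty$ for LIF neurons. In both cases $\sum_\beta f_{\alpha\beta}p_{\alpha\beta}\theta_\beta=\sum_\beta f_{\alpha\beta}p_{\alpha\beta}$. The Cauchy–Schwarz inequality and (8) now give (9). The last assertion follows from (8) or (9), respectively, and $\theta=I$ attains the bound. ∎

The quantity $\sum_\beta f_{\alpha\beta}$ is the ratio of internal to total input variance, which is the bound found in [1]. In the stated cases, neither degeneracy nor a different LIF working point can lower it.

### 2.6 Symmetric spiking networks

Let all rows of $W$ equal $(v_1,\dots,v_n)$, in the first-order LIF model with common $\tau$ and common delay $d>0$. Then (4) reduces to

$$\sum_\beta v_\beta(1-\theta_\beta)=0,\qquad\sum_\beta v_\beta^2A_\beta(1-\theta_\beta)=0 .$$

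For one excitatory and one inhibitory population, $v_1>0>v_2$, the determinant $v_1v_2(v_2A_2-v_1A_1)$ is nonzero, so the network is rigid. The exact degeneracy that [1] constructs at $d=0$ thus disappears for every $d>0$, although the Supporting Information of [1] lists this network as an exception for general delays.

For $n\ge3$ and nonzero $v_\beta$, the network is never rigid. For example, take $A=I$ and $v=(1,2,-3)$. This network is stable because $W^2=0$. All $\theta=I-t\operatorname{diag}(15,-6,1)$ with $-1/6<t<1/15$ give the same correlations.

## 3 Discussion

The main findings are the following.

i) For admissible networks with a minimum-phase original, the only ambiguity in the couplings is one factor per source population. The possible factors are the positive solutions of the linear system (4).

ii) With a single positive delay and invertible $W$, the cross-covariances determine arbitrary regular causal filters that vanish at infinity, together with the regular autospectra.

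iii) In the first-order models of [1], Theorem 3 decides equality of correlations also when delays vanish, with time constants fixed in the binary case.

iv) For the neuron models of Theorem 4, the limit to downscaling is given exactly by (8). It remains positive in every degenerate case.

These results concern exact equality within the theory (1). They give no error bounds for approximately equal correlations, and so are compatible with the approximate agreement that [1] observes for a very short delay. We have not treated correlated external input or an absolute refractory period in the exact LIF response. The combination of heterogeneous delays with connection-specific filters also remains open.

## 4 Methods

### 4.1 Separation of delays

**Lemma 1.** *If a finite sum $\sum_\ell f_\ell(\omega)e^{-i\omega\ell}$ with distinct real $\ell$ and regular $f_\ell$ vanishes for large $\omega$, then every $f_\ell$ vanishes identically.*

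*Proof.* After clearing denominators, the $f_\ell$ are bounded and holomorphic on a half-plane $\operatorname{Re}\omega>\Omega$, and the identity holds there. Take the smallest $\ell$ with $f_\ell\not\equiv0$. The identity gives $|f_\ell(\Omega+1-iy)|=O(e^{-\varepsilon y})$ as $y\to+\infty$, for some $\varepsilon>0$. Hence

$$\int\frac{\log|f_\ell(\Omega+1-iy)|}{1+y^2}\,dy=-\infty.$$

This integral is finite for every nonzero bounded holomorphic function on a half-plane [10, Ch. II], a contradiction. So all $f_\ell$ vanish for large $\omega$, and then everywhere by analyticity and symmetry. ∎

For two networks, define

$$F=I-M,\quad G=F^{-1},\quad R=GMA,\quad Y=R'-R,\quad\Delta=A'-A,\quad Q=M\Delta M'^*.$$

Since $GA=A+R$, we have

$$FG'A'=A'-M\Delta+FY,\qquad F'GA=A+M'\Delta-F'Y. \tag{10}$$

Substituting into $F(C'-C)F'^*=FG'A'-(F'GA)^*-F\Delta F'^*$ gives

$$F(C'-C)F'^*=FY+(F'Y)^*-Q. \tag{11}$$

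Now assume $C'=C$. The delays of the two networks generate an additive group isomorphic to some $\mathbb Z^m$, whose characters $\chi$ form a torus. Replace every factor $e^{-i\omega d}$ by $\chi(d)$. The entries of $|\det F\det F'|^2(C'-C)$ become finite sums $\sum_\ell f_\ell(\omega)\chi(\ell)$ with regular coefficients. They vanish for $\chi(\ell)=e^{-i\omega\ell}$, and hence for all $\chi$ by Lemma 1.

For large $\omega$, the Neumann series of $G$ and $G'$ converge absolutely and uniformly in $\chi$. The right side of (11) therefore vanishes on the whole torus. Write $X_\ell$ for the Fourier coefficient of $\chi(\ell)$ in $X$, and call $\ell$ its *exponent*. Both $FY$ and $F'Y$ have only nonnegative exponents, so

$$(FY)_\ell=Q_\ell,\quad (F'Y)_\ell=(Q_{-\ell})^*\quad(\ell>0),\qquad (FY)_0+\big((F'Y)_0\big)^*=Q_0. \tag{12}$$

If all delays are positive, the exponents of $Y$ are positive, and only finitely many lie below any bound. Each coefficient is then a finite sum of products of regular functions, so (12) extends to all $\omega$.

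### 4.2 Proof of Theorem 1

We repeatedly use the following consequence of the theorems of Morera and Liouville.

(L) If both $f$ and $\bar f$ are causal, then $f$ is constant. In particular, a causal function that is real on the real axis is constant.

**Sufficiency.** Assume (3) and (4), and put $Z=M(I-\theta)$. Then $ZM=0$, so $Z^2=0$ and $F'=(I+Z)F$. Thus $\det F'=\det F$, also for $\operatorname{Im}\omega<0$, which proves the stability assertion. Moreover,

$$R'=G(I-Z)MA=R,\qquad Q=M(I-\theta)AM^*=0.$$

By (11), $C'=C$.

**Necessity.** Assume $C'=C$.

*Step 1: high frequencies.* Write $Q=HqH'^*$ with $q=w\Delta w'^*$. The coefficients $q_\ell(\omega)$ are real matrices of order $O(\omega^{-k})$. Let $q_+$ be the part of $q$ with positive exponents. By (12), $FY=Hq_+H'^*$, so

$$Y=H\sum_{j\ge0}(wH)^jq_+H'^*.$$

On the other hand,

$$Y=H'U'A'-HUA,\qquad U=\sum_{j\ge0}(wH)^jw. \tag{13}$$

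Each entry of $U_\ell$ is causal and tends to the corresponding entry of $w_\ell$. Since $H'\to0$, comparison of the two expressions gives

$$H'_\alpha\big[(w'_\ell)_{\alpha\beta}a'_\beta+o(1)\big]=H_\alpha\big[(w_\ell)_{\alpha\beta}a_\beta+o(1)\big] \tag{14}$$

as $\omega\to\infty$, for all $\alpha,\beta,\ell$.

If row $\alpha$ of $w$ or of $w'$ is zero, the corresponding side of (14) is exactly zero. Since $H_\alpha$ and $H'_\alpha$ have only isolated zeros, row $\alpha$ of the other matrix is then zero too. For such rows we may set $H'_\alpha=H_\alpha$.

For any other row, choose a nonzero coefficient of $w'$ in that row. Then (14) shows that $\rho_\alpha=H'_\alpha/H_\alpha$ has a finite real limit. Choosing a nonzero coefficient of $w$ shows that the limit is not zero. Move this constant from $H'_\alpha$ into row $\alpha$ of $w'$, which leaves $M'$ unchanged. Then

$$\rho_\alpha\to1,\qquad w'=w\theta,\qquad\theta=\operatorname{diag}(a_\beta/a'_\beta).$$

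Because $H_\alpha$ is minimum phase, $\rho_\alpha$ is holomorphic and polynomially bounded in the lower half-plane, and continuous up to the real axis. It is bounded on that axis, so it is causal by the Phragmén–Lindelöf theorem.

Finally, $q=w\Delta\theta w^*$ is now self-adjoint. Thus (12) becomes

$$(FY)_\ell=Hq_\ell H'^*,\qquad(F'Y)_\ell=H'q_\ell H^*\qquad(\ell>0). \tag{15}$$

*Step 2: the earliest output of a population.* Let $\beta$ be a non-sink, and let $d_\beta$ be the smallest delay in column $\beta$ of $w$. We claim that

$$Y_{d_\beta}=0\quad\Longrightarrow\quad A'_\beta=A_\beta/\theta_\beta. \tag{16}$$

Choose $\gamma$ with $(w_{d_\beta})_{\gamma\beta}\neq0$. In column $\beta$ of (13), the terms with $j\ge1$ have exponents larger than $d_\beta$. So $Y_{d_\beta}=0$ gives $H'_\gamma\theta_\beta A'_\beta=H_\gamma A_\beta$. Then $\rho_\gamma$ is real, hence equal to $1$ by (L). This proves (16).

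*Step 3: $Y$ vanishes.* Suppose not. Let $\ell$ be the smallest exponent with $Y_\ell\not\equiv0$, and choose an entry $y=(Y_\ell)_{\alpha\beta}\not\equiv0$. By minimality, $(FY)_\ell=(F'Y)_\ell=Y_\ell$. With the real function $\varphi=(q_\ell)_{\alpha\beta}$, equation (15) gives

$$y=H_\alpha\varphi\overline{H'_\beta}=H'_\alpha\varphi\overline{H_\beta}.$$

Hence $\varphi\not\equiv0$ and $\rho_\alpha=\overline{\rho_\beta}$. By (L), $\rho_\alpha=\rho_\beta=1$. Let $u,u'$ be the $(\alpha,\beta)$ entries of $U_\ell,U'_\ell$. Dividing the $(\alpha,\beta)$ entry of the coefficient $Y_\ell$ in (13) by $H_\alpha$ gives

$$u'A'_\beta-uA_\beta=\varphi\overline{H_\beta}. \tag{17}$$

Suppose first that $\beta$ is a sink or that $d_\beta\ge\ell$. Only the terms with $j=0$ contribute to $u$ and $u'$, so these are real constants. Then (17) makes $H_\beta$ real. By (L) it is constant, contradicting (A2).

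Otherwise $d_\beta<\ell$, and (16) applies. Multiplying (17) by $H_\beta/A_\beta$ gives

$$H_\beta\,(u'/\theta_\beta-u)=\varphi\,|H_\beta|^2/A_\beta .$$

The left side is causal and tends to zero, and the right side is real. By (L) both vanish, contradicting $\varphi\not\equiv0$. Therefore $Y=0$, and (12) gives $Q=0$.

*Step 4: conclusion.* By (16), $A'_\beta=A_\beta/\theta_\beta$ for every non-sink. Hence $R'=R$ reads $G'M'=GM\theta$. Multiply on the left by $F$ and on the right by $F'$, using $G'M'=M'G'$. This gives

$$M'-M\theta=M(I-\theta)M'. \tag{18}$$

The left side is $(H'-H)w\theta$. In a nonzero row $\alpha$, take the smallest delay occurring in that row of $w$. The same row of the right side has only larger exponents, so $H'_\alpha=H_\alpha$. Thus $M'=M\theta$, and (3) follows. Now (18) gives the first equation of (4), and $Q=0$ gives the second. ∎

### 4.3 Proof of Theorem 2

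The proof that (3) and (4) imply $C'=C$ works pointwise in $\omega$, so it applies here.

Conversely, assume $C'=C$. The matrix $Q$ has the single exponent $d-d'$. By (12), at least one of $FY$ and $F'Y$ vanishes. Hence $Y=0$, and then $Q=0$. As before, $R'=R$ gives (18), now with $\theta=AA'^{-1}$. Its right side has exponent $d+d'$, while its left side has exponents $d$ and $d'$. So both sides vanish. Since $M\not\equiv0$, this gives $d'=d$, together with (3) and the first equation of (4). The second equation is $Q=0$.

If $\det W\neq0$, then (4) forces $\theta=I$ near $\omega=0$, and hence everywhere by analyticity. ∎

### 4.4 Proof of Theorem 3

In case (b), $H^{-1}C(H^*)^{-1}$ has the form (1) with coupling matrix $wH$ and constant autospectra $a$. Stability is unaffected, since $\det(I-wH)=\det(I-Hw)$. For this case we use the notation of Section 4.1 with $M=wH$ and $A=a$. In both cases $A$ is now constant, and (10) can be rewritten as

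$$M'-M=(FY-M\Delta)A'^{-1}F'=(F'Y-M'\Delta)A^{-1}F. \tag{19}$$

Assume $C'=C$. Write $M=M_0+M_+$, where $M_0$ is the undelayed part, and put $G_0=(I-M_0)^{-1}$. The expansion $G=\sum_j(G_0M_+)^jG_0$ shows that all coefficients of $FY$ and $F'Y$ are rational in $s$ and vanish at infinity. By (12), only finitely many are nonzero.

These coefficients have no poles in $\operatorname{Re}s\ge0$. Suppose that those of $FY$ had a pole at such a point $s_0$. The Laurent coefficients of the highest pole order form a nonzero matrix $B(\chi)$ of trigonometric polynomials. By (19), $B(\chi)A'^{-1}F'(s_0,\chi)=0$. But $\det F'(s_0,\chi)$ is a nonzero trigonometric polynomial, because substituting $e^{-s_0d}$ for $\chi(d)$ gives a nonzero number by stability. Hence $B=0$, a contradiction. The argument for $F'Y$ is the same.

In case (a), every nonzero entry of $Q_\ell$ or of $(Q_{-\ell})^*$ has a pole at some $1/\tau'_\beta$ or $1/\tau_\beta$. In case (b), these entries are linear combinations of the functions $1/(\lambda^2-s^2)$, so nonzero entries again have poles in the right half-plane. By (12), $Q=Q_0$, and $FY$ and $F'Y$ have exponent zero only. The identity $FY+(F'Y)^*=Q_0$ is then the unique decomposition of $Q_0$ into parts that vanish at infinity and have their poles in the left and right half-plane, respectively.

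*Case (a).* Define a constant matrix $\Gamma$ by $\Lambda\Gamma+\Gamma\Lambda'=w\Delta w'^*$. Then $Q=H\Gamma+\Gamma H'^*$, so $FY=H\Gamma$ and $F'Y=H'\Gamma^{\mathsf T}$. With $P=s+\Lambda-w$, this says

$$P'^{-1}w'A'-P^{-1}wA=P^{-1}\Gamma=P'^{-1}\Gamma^{\mathsf T}.$$

Multiplying by $s$ and letting $\omega\to\infty$ at fixed $\chi$ gives $\Gamma=\Gamma^{\mathsf T}=w'A'-wA$. The displayed equations then reduce to $DP'^{-1}w'=0$ and $DP^{-1}w=0$. Since $P^{-1}w=MG$, this is (6). Conversely, the stated conditions give back $FY=H\Gamma$ and $F'Y=H'\Gamma$, so (11) vanishes.

*Case (b).* Here $Q=\sum_\lambda2\lambda\Gamma_\lambda/(\lambda^2-s^2)$. It has exponent zero only if each $\Gamma_\lambda$ is constant. The decomposition gives $FY=T$ and $F'Y=T^{\mathsf T}$, and (19) becomes (7). Conversely, (7) and (19) imply these two equalities, so (11) vanishes. ∎

### 4.5 The white-noise LIF neuron

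Let $x_0<x_1$ be the reset and threshold in the coordinate $x=\sqrt2(V-\mu)/\sigma$, where $\mu$ is the mean input. Put $z=i\omega\tau_{\rm m}$, and let $\Phi_z(x)=e^{x^2/4}U(z-\tfrac12,-x)$, with $U$ the parabolic cylinder function. In this section primes denote derivatives in $x$.

The function $\Phi_z$ is entire in $z$ and grows at most polynomially as $x\to-\infty$. It satisfies [11, Ch. 12]

$$\Phi_z''-x\Phi_z'=z\Phi_z,\qquad\Phi_z'=z\Phi_{z+1},\qquad\Phi_0=1.$$

Set $m_x(z)=\Phi'_z(x)/\Phi_z(x)$. The Laplace transform of the interspike-interval density is $\psi(z)=\Phi_z(x_0)/\Phi_z(x_1)$. Without refractory period, the response to the mean input [12, 13] and the renewal autospectrum give

$$H=\frac{\sqrt2\,r\tau_{\rm m}}{\sigma}\,\frac{m_{x_1}(z)}{1+z}\,\frac{1-\psi(z+1)}{1-\psi(z)},\qquad A=\frac rN\,\frac{1-|\psi(z)|^2}{|1-\psi(z)|^2}, \tag{20}$$

with $w_{\alpha\beta}=J_{\alpha\beta}K_{\alpha\beta}e^{-i\omega d_{\alpha\beta}}$. The high-frequency law in the next lemma is well known. We include its proof because we need it on a whole half-plane.

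**Lemma 2.** *The functions (20) satisfy (A2) and (A3) with $k=0$ and $a=r/N$. Moreover, $H$ is minimum phase and $H\sim\sqrt2\,r\tau_{\rm m}/(\sigma\sqrt z)$.*

*Proof.* Let $g(y)=e^{-y^2/2}$, so that $(g\Phi_z')'=zg\Phi_z$. Multiply by $\overline{\Phi_z}$ and integrate over $(-\infty,x]$. For $z\notin(-\infty,0]$, this shows that $\Phi_z(x)$ and $\Phi'_z(x)$ are nonzero. With $u=\Phi_z/\Phi_z(x)$, it gives

$$m_x=I_1+zI_0,\qquad I_0=\frac1{g(x)}\int_{-\infty}^xg|u|^2,\qquad I_1=\frac1{g(x)}\int_{-\infty}^xg|u'|^2. \tag{21}$$

First let $\operatorname{Im}z>1$ and $m=m_{x_1}$. Then $\operatorname{Im}m>0$, $I_0\le|m|$ and $I_1\le(1+|z|)|m|$. The Cauchy–Schwarz inequality gives

$$|1-\psi|^2=\Big|\int_{x_0}^{x_1}u'\Big|^2\le cI_1.$$

So $1$, $m$ and $\psi$ all become bounded on division by $z(m+i)$. Thus $m$ and $\psi$ are quotients of bounded holomorphic functions on $\operatorname{Re}\omega>1/\tau_{\rm m}$. Hence so are the continuations of $H$ and $A$.

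Now let $\operatorname{Re}z\ge0$ and $z\ne0$. By (21), $\operatorname{Re}m_x>0$ and $I_0\le|m_x|/|z|$. For $v(y)=e^{\sqrt z(y-x)}$ we have

$$\big(g(vu'-v'u)\big)'=\sqrt z\,y\,g\,u\,v.$$

Integrating and applying the Cauchy–Schwarz inequality gives $|m_x-\sqrt z|\le c|m_x|^{1/2}|z|^{-1/4}$, uniformly for $x\in[x_0,x_1]$. Hence $m_x=\sqrt z+O(1)$ as $|z|\to\infty$. It follows that $\psi=\exp(-\int_{x_0}^{x_1}m_x\,dx)$ has modulus less than one and tends to zero.

Near $z=0$ the function $\psi$ is holomorphic, and the interspike interval has positive mean and variance. So $1-\psi$ has a simple zero there, and $A$ has a positive limit. The function $m_{x_1}=z\Phi_{z+1}(x_1)/\Phi_z(x_1)$ also has a simple zero at $z=0$. Thus $H$ is holomorphic and free of zeros on $\operatorname{Re}z\ge0$, with the stated asymptotics throughout this half-plane. Finally, $A$ is positive and tends to $r/N$. ∎
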